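# The Price of Being Wait-Less in Online Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear programming (OLP), a seller can gain information by holding customers in batches, and can gain computing time by fixing acceptance rules in advance. These options have been analyzed for particular algorithms under finite-support or non-degeneracy assumptions. We determine their worst-case effect over all algorithms and all bounded distributions. Every policy that holds customers in batches of length $f$ can be imitated by a wait-less policy that fixes each acceptance rule $L$ periods ahead. The imitation has exactly the same expected revenue, and its expected constraint violation is larger by at most $\mathcal O(\sqrt{f+L})$. This bound holds for independent arrivals with known distributions, does not depend on the horizon $T$, and is tight. For i.i.d. arrivals from an unknown distribution, the same reduction loses $\mathcal O(\sqrt{(f+L)\log T})$. The reduction runs the given policy ahead of time on surrogate customers. The surrogates have exactly the law of the real customers, and their resource consumption never drifts away from the real consumption.

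## 1 Introduction

Online linear programming (OLP) models the sale of limited resources to a stream of $T$ customers (Agrawal et al., 2014; Li & Ye, 2022). Each customer offers a payment for a bundle of resources, and the seller accepts or rejects the offer. A customer may be kept waiting for two reasons. The seller may collect a batch of $f$ requests before deciding, or may still be re-solving a linear program (LP) with the latest inventory.

Sun et al. (2025) call a system without these delays *wait-less*. Under continuous support and non-degeneracy, they design one with regret $\mathcal O(\log(T/f)+\sqrt f)$, compared with $\mathcal O(\log(T/f))$ for the batching algorithm of Xu et al. (2024). Both analyses rest on the convergence of dual prices to a unique optimum. Without such structure the optimal regret can be as large as $\sqrt T$, and separate regret bounds say little about the difference between the two regimes. This leaves a basic question:

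> *How much can be lost, on an arbitrary instance, by never making a customer wait?*

**Our contributions.** We show that the answer is of order $\sqrt f$, however long the horizon is.

- *A general reduction.* We convert any batching policy into a wait-less one. The new policy can also fix its rule for each customer $L$ periods ahead, which gives a solver that much time to run.

  **Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *For bounded independent arrivals with known distributions, every policy with batches of length $f$ is matched, up to an additive $\mathcal O(\sqrt{f+L})$, by a wait-less policy with lead time $L$. This order is optimal.*

- *Unknown distributions.* The reduction also applies to learning algorithms under i.i.d. input, with loss $\mathcal O(\sqrt{(f+L)\log T})$ (Theorem 3.3). Of the assumptions of Sun et al. (2025), it uses only boundedness.

- *Rolling delays.* If every customer may be held for $f$ periods, with no batch boundaries, waiting is worth at most $\mathcal O(\sqrt f\log T)$ (Theorem 3.7).

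Adding lead time to an online algorithm is computationally cheap. Removing batches at the optimal loss is an information-theoretic result, since our construction then takes time exponential in $f$ (Remark 3.5).

**Key Challenges.** A natural plan is to run the given policy on simulated or old customers and apply its rules to the real ones. This preserves expected revenue, but simulated and real consumption drift apart like a random walk and can end $\sqrt T$ apart. Steering the simulation toward the real inventory risks biasing its input, and a black-box policy has no guarantee on biased input. We show how to steer with no bias at all.

The second difficulty is circularity. Steering a simulated customer requires knowing the rule that will be applied to it. Within a batch, that rule depends on all the other simulated customers. We resolve this by eliminating the customers one at a time, each against its own independent random reserve. The sum of $f$ such reserves has size $\sqrt f$.

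### 1.1 Related Literature

**LP-based and First-order Methods.** Under non-degeneracy, re-solving attains logarithmic regret (Li & Ye, 2022; Bray, 2025). First-order methods have improved from $\mathcal O(\sqrt T)$ (Li et al., 2020) to $\mathcal O(T^{1/3})$ (Gao et al., 2025) and now to $\mathcal O(\log T)$ (Lyu, 2026). Finite support permits constant regret (Vera & Banerjee, 2021; Li & Zhang, 2026). Other distributions lead to polylogarithmic or polynomial rates (Besbes et al., 2024; Chen & Wang, 2025). These results bound the regret itself. We bound the difference between two information regimes, which stays small even when both regrets grow polynomially in $T$.

**Delay in Decision-making.** The closest works are Xie et al. (2026), Xu et al. (2024) and Sun et al. (2025), compared in Table 1. Black-box reductions for delayed feedback are known in online learning (Joulani et al., 2013), where no inventory has to be tracked. For controlled diffusions, freezing the control on intervals of length $h$ costs $\mathcal O(h^{1/4})$ (Krylov, 1999; Jakobsen et al., 2019). That model differs from ours, but in our scaling its rate corresponds to $(Tf)^{1/4}$, which grows with $T$.

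*Table 1: Guarantees with and without waiting. $\Delta(\mathcal A)$ is the performance of an arbitrary policy $\mathcal A$ with batches of length $f$.*

| Paper | Setting | Guarantee | Decision-making |
|---|---|---|---|
| Xie et al. (2026) | Finite support | Gap decays exponentially in $f$ | Delay |
| Xu et al. (2024) | Continuous, non-degenerate | $\mathcal O(\log(T/f))$ | Delay |
| Sun et al. (2025) | Continuous, non-degenerate | $\mathcal O(\log(T/f)+\sqrt f)$ | No delay |
| Lyu (2026) | Continuous, non-degenerate | $\mathcal O(\log T)$ | No delay |
| **This paper** | Bounded, independent, known | $\Delta(\mathcal A)+\mathcal O(\sqrt{f+L})$ | No delay, lead time $L$ |
| **This paper** | Bounded, i.i.d., unknown | $\Delta(\mathcal A)+\mathcal O(\sqrt{(f+L)\log T})$ | No delay, lead time $L$ after a warm start |

**Techniques.** Replacing an agent by a surrogate with the same law is a device from Bayesian mechanism design (Hartline et al., 2011; Bei & Huang, 2011). Controlling a running sum by giving it an exactly stationary law comes from online discrepancy (Liu et al., 2022). Our sample-based construction uses Metropolis moves (Tierney, 1998) and a geometric regeneration similar to that of Murdoch & Green (1998). Our horizon-free construction uses a band-limited density, a classical tool of Fourier smoothing.

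**Paper organization.** Section 2 defines the model. Section 3 gives the reduction and states the results, and Section 4 discusses what remains open. All proofs of the theorems are in the appendix.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $(\cdot)^+$ for the coordinatewise positive part. The distance $W_1(X,Y)$ is the infimum of $\mathbb E\|X-Y\|$ over all couplings of the laws of $X$ and $Y$. The letter $C$ denotes an absolute constant, and $T\ge2$.

### 2.1 OLP Formulation

There are $m$ resources with inventory $b=Td$. Customer $t$ is a pair $\xi_t=(r_t,a_t)$ consisting of a payment and a resource request, and receives a decision $x_t\in\{0,1\}$. With $A=(a_1,\dots,a_T)$, the hindsight optimum is
$$\mathrm{OPT}=\max\{\langle r,x\rangle: Ax\le b,\ 0\le x\le 1\}.$$

**Assumption 2.1** (Boundedness). The customers $\xi_t\sim\mathcal P_t$ are independent and take values in $\mathcal X=[-\bar r,\bar r]\times[-\bar a,\bar a]^m$. The average inventory satisfies $d\in[\underline d,\bar d]^m$ with $\underline d>0$.

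This assumption is in force throughout.

### 2.2 Policies for OLP

A *rule* is a measurable map $g:\mathcal X\to\{0,1\}$. Its consumption on $\xi=(r,a)$ is $y_g(\xi)=a\,g(\xi)$. For example, a dual price $p$ defines the rule $\mathbb I(r\ge a^\top p)$. We consider three classes of policies, all of which may be randomized.

- An *$f$-batch policy* partitions the horizon in advance into consecutive batches of length at most $f$. The decision $x_t$ may depend on all customers up to the end of the batch containing $t$.
- An *$f$-delay policy* lets $x_t$ depend on $\xi_1,\dots,\xi_{t+f}$.
- A *wait-less policy with lead time $L\ge0$* sets $x_t=g_t(\xi_t)$, where the rule $g_t$ depends on the customers only through $\xi_1,\dots,\xi_{t-L-1}$.

Ordinary online policies are the $1$-batch policies, or equivalently the wait-less policies with lead time $0$.

### 2.3 Performance Metrics

We use the metric of Sun et al. (2025), regret plus constraint violation, but evaluate it on each instance separately:
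$$\Delta_T(\mathcal A)=\mathbb E\big[\mathrm{OPT}-\langle r,x\rangle+\|(Ax-b)^+\|\big].$$

**Definition 2.2** (Imitation). A policy $\mathcal A'$ with decisions $x'$ *imitates* a policy $\mathcal A$ with decisions $x$ *within $\eta$* if

1. $(\xi_t,x'_t)$ and $(\xi_t,x_t)$ have the same law for every $t$, and
2. $W_1(Ax',Ax)\le\eta$.

The first condition gives equal expected revenue. Since the violation is $1$-Lipschitz in $Ax$, imitation implies
$$|\Delta_T(\mathcal A')-\Delta_T(\mathcal A)|\le\eta. \tag{1}$$

## 3 Surrogate Planning Algorithm

### 3.1 Algorithm Design

The reduction has a planning path and a decision path. The planning path runs the given policy on surrogate customers $\tilde\xi_t$ and produces rules. The decision path applies those rules to the real customers. The two paths communicate through *registers*.

**Registers.** A register has a state $S$ with a nominal law $\Lambda$, and a *balance* $z(S)\in\mathbb R^m$. Given a rule $g$ and a fresh random seed $U$, it first issues a surrogate
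$$\tilde\xi=\mathrm{sur}(S,U,g)$$
without seeing the real customer. When the real customer $\xi$ arrives, it moves to a new state $S'=\mathrm{upd}(S,U,g,\xi)$.

We call it a *$(\sigma,\delta)$-register for $\mathcal P$* if the following hold for every rule $g$, whenever $S\sim\Lambda$, $U$ and $\xi\sim\mathcal P$ are independent.

- **(R1)** $(S',\tilde\xi)\sim\Lambda\otimes\mathcal P$.
- **(R2)** $y_g(\xi)-y_g(\tilde\xi)=z(S')-z(S)+e$, where $\mathbb E\|e\|\le\delta$.
- **(R3)** $\mathbb E z(S)=0$ and $\mathbb E\|z(S)\|^2\le\sigma^2$.

By (R2), the register absorbs the difference between real and simulated consumption. By (R1), it is afterwards independent of the surrogate and can be used again. Appendix A constructs two registers, one from knowledge of $\mathcal P$ and one from a few samples.

**Planning one batch.** Number the positions in a batch $1,\dots,n$, and give position $i$ a register state $S_i$ and a seed $U_i$. Fix the earlier surrogates as the history of the given policy. Its decisions in this batch are then functions $X_i:\mathcal X^n\to\{0,1\}$.

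We define maps $H_i:\mathcal X^{n-i}\to\mathcal X^n$ that fill in the first $i$ positions of a batch, given its remaining positions $w$. Let $H_0$ be the identity. For $i\ge1$, put
$$g_i^w(c)=X_i\big(H_{i-1}(c,w)\big),\qquad H_i(w)=H_{i-1}\big(\mathrm{sur}(S_i,U_i,g_i^w),\,w\big). \tag{2}$$
The surrogates and rules of the batch are
$$(\tilde\xi_1,\dots,\tilde\xi_n)=H_n(\varnothing),\qquad g_i=g_i^{(\tilde\xi_{i+1},\dots,\tilde\xi_n)}. \tag{3}$$
No real customer of the batch appears in (2) or (3).

> **Algorithm 1: Surrogate Planning**
>
> **Input:** an $f$-batch policy $\mathcal A$, a lead time $L$, and $f+L$ registers with independent states of law $\Lambda$.
>
> Draw the internal randomness of $\mathcal A$. Assign period $t$ to register $t \bmod (f+L)$.
>
> **Planning path.** For each batch of $\mathcal A$ in order, once its registers have been updated by all earlier periods assigned to them:
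> 1. Draw fresh seeds and compute the surrogates and rules by (2)–(3).
> 2. Append the surrogates to the history of $\mathcal A$.
>
> **Decision path.** For $t=1,\dots,T$:
> 1. Observe $\xi_t$ and set $x_t=g_t(\xi_t)$.
> 2. Replace the state $S$ of the assigned register by $\mathrm{upd}(S,U_t,g_t,\xi_t)$.

### 3.2 Algorithm Analysis

**Theorem 3.1** (Known distributions). *Suppose $\mathcal P_1,\dots,\mathcal P_T$ are known. For every $f$-batch policy $\mathcal A$ and every $L\ge0$, there is a wait-less policy $\mathcal A'$ with lead time $L$ that imitates $\mathcal A$ within $Cm^{3/2}\bar a\sqrt{f+L}$. In particular,*
$$\Delta_T(\mathcal A')\le\Delta_T(\mathcal A)+Cm^{3/2}\bar a\sqrt{f+L}.$$

The dependence on $f$ and $L$ cannot be improved.

**Theorem 3.2** (Lower bound). *There is an absolute constant $c_0>0$ with the following property. For all $f\ge1$, $L\ge0$ and every multiple $T>L$ of $f$, there are an i.i.d. instance with $m=\bar a=\bar r=1$ and an $f$-batch policy $\mathcal A$ such that every wait-less policy $\mathcal A'$ with lead time $L$, even one that knows the distribution, satisfies*
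$$\Delta_T(\mathcal A')\ge\Delta_T(\mathcal A)+c_0\sqrt{f+L}-9.$$

For learning algorithms, a short warm start replaces knowledge of the distribution.

**Theorem 3.3** (Unknown distribution). *Let the customers be i.i.d. from an unknown $\mathcal P$, and put $N=(f+L)(\lceil\log_2T\rceil+2)$.*

*(a) For every $f$-batch policy $\mathcal A$, there is a single wait-less policy with lead time $L$ that uses at most $N$ independent historical samples and, for every $\mathcal P$, imitates $\mathcal A$ within $Cm^{3/2}\bar a\sqrt N$.*

*(b) Suppose $N\le T/2$ and no historical samples are available. For every $f$-batch policy $\mathcal A$ for horizon $T-N$ and inventory $(T-N)d$, there is a single wait-less policy $\mathcal A'$ such that, for every $\mathcal P$,*
$$\Delta_T(\mathcal A')\le\Delta_{T-N}(\mathcal A)+C'\sqrt N.$$
*The policy $\mathcal A'$ uses a first-order method for the first $N$ periods and has lead time $L$ afterwards. The constant $C'$ depends only on $m,\bar r,\bar a,\underline d,\bar d$.*

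**Remark 3.4** (Periodic planning). Take $L=2f$. The rules for each block of $f$ periods are then determined before the preceding block begins. Thus a seller who plans once per block, from data a full block old, comes within $\mathcal O(\sqrt f)$ of any seller who sees each block in full before deciding.

**Remark 3.5** (Computation). Consider the sample-based register of Lemma A.2. If $\mathcal A$ is an online dual-price algorithm, then so is its imitation. Each period requires one step of $\mathcal A$ and $\mathcal O(m)$ further operations in expectation.

For a general $f$-batch policy, evaluating one rule through (2) takes $\mathcal O(f(1-\varepsilon)^{-f})$ calls to $\mathcal A$ in expectation, where $\varepsilon$ is the parameter of the register. Indeed, level $i$ of the recursion branches at most $\nu_i$ ways, for independent $\nu_i$ with mean at most $1/(1-\varepsilon)$. Theorem 3.3 uses $\varepsilon=1/2$. The choice $\varepsilon=1/(2f)$ needs only $\mathcal O(f)$ calls, and multiplies the error bound by $f$.

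**Remark 3.6** (Hard constraints). Suppose $a_{it}\in\{0\}\cup[\underline a,\bar a]$ with $\underline a>0$, and $\mathcal A$ never violates the inventory. Take an imitation within $\eta$. Refuse any accepted request that does not fit, while updating the registers as before. This costs at most $\bar r(\sqrt m\,\eta+m\bar a)/\underline a$ in expected revenue.

To see this, charge each refusal to a resource that blocked it. If resource $i$ is charged $n_i>0$ times, its final usage exceeds $b_i-\bar a$. Hence $n_i\underline a\le (Ax-b)_i^++\bar a$, where $x$ denotes the decisions before refusals.

**Technical Intuitions.** The first register rests on a random vector $Z$ with finite variance that contains *every* small bounded random vector as an independent summand. For any rule $g$ we can therefore write $Z=R+y_g(\tilde\xi)$ with $R$ independent of $\tilde\xi$. We take the surrogate out and later put the real customer in. The result $R+y_g(\xi)$ again has the law of $Z$ and is independent of the surrogate. The exchange is exact, so no error accumulates with $T$.

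The second register exchanges the real customer with a stored sample by a Metropolis move, which needs no knowledge of $\mathcal P$. Half of the time the seed alone forces acceptance, so the surrogate is known in advance. Otherwise we first apply the same construction one level higher. About $\log T$ levels suffice.

### 3.3 Algorithm Extension

An $f$-delay policy has no batch boundaries, so the recursion (2) would extend over the whole horizon. We show that boundaries can be inserted at random times at small cost.

**Theorem 3.7** (Rolling delays). *Suppose $\mathcal P_1,\dots,\mathcal P_T$ are known and $1\le f\le T$. Every $f$-delay policy is imitated within $Cm^{5/2}\bar a(\sqrt f\log T+\sqrt L)$ by a wait-less policy with lead time $L$.*

### 3.4 Algorithm Application

Upper bounds transfer to policies that plan ahead. With known distributions, the $\mathcal O(1)$ regret of Vera & Banerjee (2021) and the $\mathcal O(\log^2T)$ regret of Chen & Wang (2025) hold with lead time $L$ at an additive cost of $\mathcal O(\sqrt L)$. The same is true of the optimal dynamic program on any instance. With an unknown distribution, the guarantee of Lyu (2026) becomes $\mathcal O(\log T+\sqrt{L\log T})$.

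Lower bounds transfer in the opposite direction. Suppose every online policy that knows the distribution has $\Delta_T=\Omega(T^\gamma)$ on some instance. By Theorem 3.1, no batching policy achieves $o(T^\gamma)$ there unless $f=\Omega(T^{2\gamma})$.

## 4 Conclusion and Discussion

For known independent arrivals, the worst-case price of being wait-less is $\Theta(\sqrt{f+L})$. The additive $\sqrt f$ in the bound of Sun et al. (2025) is therefore enough to remove waiting from any batching policy, on any bounded instance and over any horizon.

Three questions remain open. We do not know whether the logarithmic factors in Theorems 3.3 and 3.7 are necessary. We have not optimized the dependence on $m$. Finally, we do not know whether batches can be removed at the optimal loss in time polynomial in $f$.

---

# Appendix

**Structure of the Appendix.** Section A constructs the two registers. Section B analyzes Algorithm 1 with an arbitrary register. Section C proves the main theorems, and Section D contains three elementary lemmas.

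## A Primary Results and Properties

Every rule satisfies $\|y_g\|_1\le m\bar a$ and $\|y_g\|\le\sqrt m\,\bar a$. Both constructions below are jointly measurable in any parameter on which the rule depends measurably.

### A.1 A Register for Known Distributions

**Lemma A.1.** *There is a law $\Lambda$ on $\mathbb R^m$, depending only on $m$ and $\bar a$, such that every distribution $\mathcal P$ on $\mathcal X$ has a $(Cm^{3/2}\bar a,\,0)$-register with nominal law $\Lambda$ and balance $z(S)=S$.*

**Proof of Lemma A.1.** Let $\varphi$ be the density of Lemma D.1 and let $s=4m\bar a$. Let $\Lambda$ have density $\mu(z)=\prod_{i=1}^m s^{-1}\varphi(z_i/s)$. Then (R3) holds with $\sigma=Cm^{3/2}\bar a$. Moreover, $|\partial^\alpha\mu|\le s^{-|\alpha|}\mu$ for every multi-index $\alpha$.

Consider the real power series $F(\theta)=\sum_\alpha F_\alpha\theta^\alpha$ with finite norm $\|F\|_*=\sum_\alpha|F_\alpha|s^{-|\alpha|}$. They form a Banach algebra. Define $F(\partial)\mu=\sum_\alpha F_\alpha\partial^\alpha\mu$, so that
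$$|F(\partial)\mu|\le\|F\|_*\,\mu. \tag{4}$$
For $v\in\mathbb R^m$, the series $E_v(\theta)=e^{-\langle v,\theta\rangle}$ satisfies $\|E_v-1\|_*=e^{\|v\|_1/s}-1$. Expanding each entire function $\partial^\alpha\mu$ in its Taylor series gives
$$(F(\partial)\mu)(z-v)=((E_vF)(\partial)\mu)(z). \tag{5}$$
The rearrangement is valid because the double series is absolutely bounded by $\|E_v\|_*\|F\|_*\,\mu(z)$.

Fix a rule $g$ and let $M=\mathbb E\,E_{y_g(\xi)}$ with $\xi\sim\mathcal P$. Then $\|M-1\|_*\le e^{1/4}-1<1/3$. By the Neumann series, $M$ is invertible and $\|M^{-1}-1\|_*\le1/2$.

Put $\rho=M^{-1}(\partial)\mu$. By (4), $\rho\ge\mu/2>0$. Taking expectations in (5), with the same absolute bound, gives
$$\mathbb E\,\rho(z-y_g(\xi))=((MM^{-1})(\partial)\mu)(z)=\mu(z). \tag{6}$$
Integrating (6) over $z$ shows that $\rho$ is a probability density.

In state $S$, the register uses its seed to draw $\tilde\xi$ from the measure
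$$\frac{\rho(S-y_g(c))}{\mu(S)}\,\mathcal P(dc),$$
which has total mass one by (6). Its update is $S'=S-y_g(\tilde\xi)+y_g(\xi)$, so (R2) holds with $e=0$.

If $S\sim\Lambda$, the pair $(S,\tilde\xi)$ has law $\rho(z-y_g(c))\,dz\,\mathcal P(dc)$. Hence $R=S-y_g(\tilde\xi)$ has density $\rho$, and $R,\tilde\xi,\xi$ are independent. Therefore $S'=R+y_g(\xi)$ is independent of $\tilde\xi$, and it has density $\mu$ by (6). This proves (R1). ∎

### A.2 A Register for Unknown Distributions

Let $\lambda_s(z)\propto e^{-\|z\|_1/s}$ be the Laplace density on $\mathbb R^m$. It has mean zero and second moment $2ms^2$, and $\lambda_s(z+v)/\lambda_s(z)\ge1-\|v\|_1/s$.

For a bounded measurable function $y$ with values in $\mathbb R^m$, an *exchange move* acts on a triple $(Z,c',c)$ as follows. Draw $U$ uniformly from $[0,1]$ and put $v=y(c)-y(c')$. If $U\le\lambda_s(Z+v)/\lambda_s(Z)$, replace the triple by $(Z+v,c,c')$. Otherwise leave it unchanged.

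The move conserves the sum of the first entry and $y$ of the last entry. It also preserves the law $\lambda_s\otimes\mathcal Q\otimes\mathcal Q$ for every probability measure $\mathcal Q$. Indeed, the proposed map $\iota$ is an involution that preserves $\mathrm{Leb}\otimes\mathcal Q\otimes\mathcal Q$. The mass that moves has density $\min(\lambda_s,\lambda_s\circ\iota)$ with respect to this measure, and that density is invariant under $\iota$.

**Lemma A.2.** *For $\varepsilon\in(0,1/2]$ and $k\ge1$, there are maps $\mathrm{sur}$ and $\mathrm{upd}$, not depending on $\mathcal P$, that form a $(\sigma,\delta)$-register for every $\mathcal P$, with*
$$\sigma=\sqrt{8k}\,m^{3/2}\bar a/\varepsilon,\qquad\delta=2\sqrt m\,\bar a\,\varepsilon^k.$$
*The nominal state can be generated from $k+1$ samples of $\mathcal P$.*

**Proof of Lemma A.2.** Let $s=2m\bar a/\varepsilon$. The state is $S=(Z_1,\dots,Z_k,c_1,\dots,c_{k+1})$, with nominal law $\lambda_s^{\otimes k}\otimes\mathcal P^{\otimes(k+1)}$ and balance $\sum_\ell Z_\ell$. This gives (R3).

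The seed consists of independent uniform variables $U_1,\dots,U_k$. Let $\nu$ be the first index with $U_\nu\le1-\varepsilon$, and let $\nu=k+1$ if there is none. Start with a token $c=\xi$ and perform stages $\ell=\nu,\nu-1,\dots,1$:

- Stage $k+1$ swaps $c$ and $c_{k+1}$.
- Stage $\ell\le k$ applies the exchange move to $(Z_\ell,c_\ell,c)$, with $y=y_g$ and the uniform variable $U_\ell$.

The surrogate is the final token, and $S'$ is the final state.

*The surrogate does not depend on $\xi$.* Every acceptance ratio is at least $1-\varepsilon$, so stage $\nu$ always swaps. The token is then the original $c_\nu$, whatever $\xi$ is. The remaining stages involve only this token and coordinates of smaller index.

*Proof of (R2).* The exchange moves conserve $z(S)+y_g(c)$. Stage $k+1$ occurs with probability $\varepsilon^k$ and changes this quantity by at most $2\sqrt m\,\bar a$.

*Proof of (R1).* Regard the stages as running from $k+1$ down to $1$, with stage $\ell$ idle unless $U_1,\dots,U_{\ell-1}$ all exceed $1-\varepsilon$. We claim that after stage $\ell$, the pair (state, token) has law $\Lambda\otimes\mathcal P$ and is independent of $U_1,\dots,U_{\ell-1}$.

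This holds for $\ell=k+1$, because given the seed that stage either is idle or swaps two i.i.d. samples. Suppose it holds for $\ell+1$, and condition on $U_1,\dots,U_{\ell-1}$. Stage $\ell$ is then either idle or an exchange move driven by the independent uniform variable $U_\ell$. In both cases it preserves the law. The claim for $\ell=1$ is (R1). ∎

## B Algorithm Design and Analysis

**Lemma B.1** (One batch). *Let the states $S_i\sim\Lambda$, the seeds $U_i$ and the customers $\xi_i\sim\mathcal P_i$, for $i\le n$, be independent. Suppose position $i$ uses a $(\sigma,\delta)$-register for $\mathcal P_i$. Define $\tilde\xi$ and $g_i$ by (2)–(3), and let $S_i'=\mathrm{upd}(S_i,U_i,g_i,\xi_i)$. Then:*

*(a) The variables $S_1',\dots,S_n',\tilde\xi_1,\dots,\tilde\xi_n$ are independent, with $S_i'\sim\Lambda$ and $\tilde\xi_i\sim\mathcal P_i$.*

*(b) The pairs $(\xi_i,g_i(\xi_i))$ and $(\tilde\xi_i,X_i(\tilde\xi))$ have the same law.*

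*(c) $a_ig_i(\xi_i)-\tilde a_iX_i(\tilde\xi)=z(S_i')-z(S_i)+e_i$, where $\mathbb E\|e_i\|\le\delta$.*

**Theorem B.2** (Whole horizon). *Suppose each $\mathcal P_t$ has a $(\sigma,\delta)$-register, all with the same nominal law and balance. Then Algorithm 1 is wait-less with lead time $L$ and imitates $\mathcal A$ within $2\sigma\sqrt{f+L}+\delta T$.*

**Proof of Lemma B.1.** By induction on $i$, the batch $H_i(w)$ ends with $w$, and the map $H_i$ depends only on $(S_j,U_j)_{j\le i}$. Unwinding (2) from $i=n$ gives, for every $i$,
$$\tilde\xi_i=\mathrm{sur}(S_i,U_i,g_i),\qquad\tilde\xi=H_{i-1}(\tilde\xi_i,\dots,\tilde\xi_n).$$
Consequently,
$$g_i(\tilde\xi_i)=X_i(\tilde\xi). \tag{7}$$

Consider the list
$$\Omega_i=\big((S_j,U_j,\xi_j)_{j\le i},\ (S_j',\tilde\xi_j)_{j>i}\big).$$
We claim that its entries are independent and have their nominal laws. For $i=n$ this is the hypothesis.

Assume the claim for $i$, and condition on all entries of $\Omega_i$ other than $(S_i,U_i,\xi_i)$. This fixes the rule $g_i$, which is a function of $(S_j,U_j)_{j<i}$ and $(\tilde\xi_j)_{j>i}$. By (R1), the conditional law of $(S_i',\tilde\xi_i)$ is $\Lambda\otimes\mathcal P_i$. This proves the claim for $i-1$, and the case $i=0$ is (a).

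Under the same conditioning, $\xi_i$ and $\tilde\xi_i$ both have law $\mathcal P_i$ while $g_i$ is fixed. Together with (7), this gives (b). Property (R2) and (7) give (c). ∎

**Proof of Theorem B.2.** Condition on the internal randomness of $\mathcal A$.

*Lead time.* A batch $[t_0,t_1]$ uses distinct registers. Each was last used, if at all, in a period no later than $t_1-f-L\le t_0-L-1$. By induction over batches, the surrogates and rules of this batch depend on the real customers only through $\xi_1,\dots,\xi_{t_0-L-1}$.

*Law of the surrogates.* The order in which the two paths are interleaved does not affect the values computed. We may therefore analyze the algorithm by completing one batch at a time.

We claim that after each batch, the $f+L$ states and all surrogates so far are independent with their nominal laws. For the induction step, condition on the earlier surrogates and on the registers that the next batch does not use. The seeds and real customers of that batch are independent of everything earlier, so Lemma B.1(a) proves the claim.

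Thus $(\tilde\xi_1,\dots,\tilde\xi_T)$ has the law of the real input. If $\tilde x$ denotes the decisions of $\mathcal A$ on the surrogates, then $(\tilde\xi,\tilde x)$ is distributed as a true run of $\mathcal A$. Lemma B.1(b) now gives the first condition of Definition 2.2.

*Consumption.* Summing Lemma B.1(c) over all periods gives
$$\sum_{t}a_tx_t-\sum_t\tilde a_t\tilde x_t=\sum_{j=1}^{f+L}z(S_j^{\rm final})-\sum_{j=1}^{f+L}z(S_j^{\rm initial})+\sum_te_t.$$
Each of the first two sums on the right has independent centered terms. By (R3), each has expected norm at most $\sigma\sqrt{f+L}$. The last sum has expected norm at most $\delta T$. ∎

## C Main Results

### C.1 Proof of Theorem 3.1

Apply Theorem B.2 with the registers of Lemma A.1, whose nominal law does not depend on $\mathcal P_t$. Then use (1). ∎

### C.2 Proof of Theorem 3.2

We use a multisecretary instance with a rare middle value, in the spirit of Arlotto & Gurvich (2019). Let $\kappa=1/16$, and fix $K\ge1$ with $(e^{K^2/2}-1)^{-1}\le\kappa^2/16$. Put $q=\min\{1/2,K/\sqrt f\}$. Let $a_t=1$ and $b=T/2$. The payment is $0$, $1/2$ or $1$, with probabilities $(1-q)/2$, $q$ and $(1-q)/2$. Call these customers low, middle and high.

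Let $H$ be the number of high customers. Let $E$ count the rejected high and accepted low customers. Since $u^+=(u+|u|)/2$,
$$\langle r,x\rangle-\Big(\sum_tx_t-b\Big)^+=\frac{H+b}2-\frac12\Big(E+\Big|\sum_tx_t-b\Big|\Big).$$
Reversing the $E$ decisions counted above cannot decrease this quantity, and it preserves the lead time. We may therefore assume that all high customers are accepted and all low customers are rejected. For such policies, $\Delta_T$ equals a constant of the instance plus $\ell/2$, where $\ell=\mathbb E|\sum_tx_t-b|$.

*Wait-less policies.* Condition on the policy's randomness and on the first $T-n$ customers. The number accepted among the last $n$ equals the number of high customers among them, plus a nonnegative term of mean at most $qn$. Lemma D.2 gives $\ell\ge\kappa\sqrt n-qn$. Taking $n=\lfloor\kappa^2/(4q^2)\rfloor\le f$ yields
$$\ell\ge\kappa^2/(4q)-\kappa.$$

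Now condition instead on the policy's randomness and the first $T-L-1$ customers. The last $L+1$ rules are then fixed. The last $L+1$ decisions are therefore independent Bernoulli variables with means in $[1/4,3/4]$, and Lemma D.2 gives $\ell\ge\kappa\sqrt{L+1}$. Averaging the two bounds,
$$\ell\ge\frac{\kappa^2}{8q}+\frac\kappa2\sqrt L-1. \tag{8}$$

*A batch policy.* In batch $j$, accept the number of middle customers that brings the cumulative number accepted, $N_j$, closest to the target $\lfloor jf/2\rfloor$. Let $J=T/f$.

Suppose $N_J$ is above its target, and let $j\ge0$ be the last index at which $N_j$ was not above its target. No middle customer was accepted after batch $j$. Hence $N_J-b$ is at most the number of high customers after batch $j$, minus $(J-j)f/2$. If $N_J$ is below its target, the symmetric bound holds with low customers, up to an additional $1/2$ for rounding. With $B_n\sim\mathrm{Bin}(n,(1-q)/2)$, we obtain
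$$\ell\le\frac12+2\sum_{i\ge1}\mathbb E\,(B_{if}-if/2)^+.$$
Hoeffding's inequality gives $\mathbb P(B_n-n/2>u)\le e^{-nq^2/2-2uq}$ for $u\ge0$. Integrating over $u$ and summing over $i$,
$$\ell\le\frac12+\frac1{q(e^{q^2f/2}-1)}\le\frac{\kappa^2}{16q}+17. \tag{9}$$
The last step uses the choice of $K$ when $q=K/\sqrt f$, and $e^{1/8}-1\ge1/8$ when $q=1/2$.

Subtract (9) from (8) and use $1/q\ge\sqrt f/K$. The difference in $\Delta_T$ is at least $\kappa^2\sqrt f/(32K)+\kappa\sqrt L/4-9$. ∎

### C.3 Proof of Theorem 3.3

(a) Apply Theorem B.2 with the register of Lemma A.2, taking $\varepsilon=1/2$ and $k=\lceil\log_2T\rceil$. The registers need $(f+L)(k+1)\le N$ samples in total, and $\delta T\le2\sqrt m\,\bar a$.

(b) Let $D_t(p)=d^\top p+(r_t-a_t^\top p)^+$, $D=\mathbb ED_t$ and $D^*=\min_{p\ge0}D(p)$. Serve the first $N$ customers by the first-order method of Lemma D.3. Use the first $(f+L)(k+1)\le N-L$ of them as historical samples, and imitate $\mathcal A$ on the last $T-N$ customers as in (a).

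It remains to compare the two benchmarks. Let $\mathrm{OPT}'$ be the hindsight optimum for the last $T-N$ customers with inventory $(T-N)d$. Let $\hat D$ be the average of their functions $D_t$, and let $\hat p$ minimize $\hat D$ over $p\ge0$. LP duality gives
$$\mathrm{OPT}\le\sum_{t\le T}D_t(\hat p)=\mathrm{OPT}'+\sum_{t\le N}D_t(\hat p).$$
Since $\hat p$ is independent of the first $N$ customers,
$$\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}'+N\,\mathbb ED(\hat p).$$

From $d^\top\hat p\le\hat D(\hat p)\le\hat D(0)\le\bar r$ we get $\|\hat p\|\le\bar r/\underline d$. Also $\mathbb E\hat D(\hat p)\le D^*$. Apply symmetrization, and then the Rademacher contraction inequality to the $1$-Lipschitz maps $u\mapsto(r_t-u)^+$ (Ledoux & Talagrand, 1991). With independent random signs $\epsilon_t$, this gives
$$\mathbb ED(\hat p)-D^*\le\mathbb E\sup_{\|p\|\le\bar r/\underline d}(D-\hat D)(p)\le\frac{2\bar r}{\underline d\,(T-N)}\,\mathbb E\Big\|\sum_{t>N}\epsilon_ta_t\Big\|\le\frac{2\bar r\sqrt m\,\bar a}{\underline d\sqrt{T-N}}.$$
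As $T-N\ge N$, we conclude that $\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}'+ND^*+\mathcal O(\sqrt N)$.

The total violation is at most the sum of the violations of the two phases, measured against $Nd$ and $(T-N)d$. By Lemma D.3, the first phase has regret against $ND^*$ plus violation at most $\mathcal O(\sqrt N)$. By (a) and (1), the second phase contributes at most $\Delta_{T-N}(\mathcal A)+\mathcal O(\sqrt N)$. ∎

### C.4 Proof of Theorem 3.7

Condition on the internal randomness of the $f$-delay policy $\mathcal A$. Divide the horizon into blocks $B_1,B_2,\dots$ of length $f$, the last possibly shorter. The decisions of $\mathcal A$ in $B_j$ depend only on the blocks up to $B_{j+1}$. We first imitate $\mathcal A$ by a batch policy with random batches, and then apply Theorem 3.1.

**Step 1: A bank of registers that can be refreshed.** Take $f$ registers from Lemma A.2, with $\varepsilon=1/2$, $k=\lceil\log_2T\rceil$ and $s=4m\bar a$. Before each use in period $t$, draw the stored samples afresh from $\mathcal P_t$ and treat them as part of the seed. Properties (R1)–(R3) still hold. The state $\mathbf Z$ of this bank consists of $fk$ independent Laplace vectors. Write $z(\mathbf Z)$ for their sum.

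A scalar Laplace variable $Y$ of scale $s$ satisfies $\mathbb Ee^{\theta Y}\le e^{2\theta^2s^2}$ for $|\theta|s\le1/2$. Taking $\theta=1/(2s\sqrt f)$ gives, for each coordinate $i$,
$$\mathbb P(|z_i(\mathbf Z)|>u)\le2\exp\big(k/2-u/(2s\sqrt f)\big).$$
Let $\bar z$ be $z$ clipped coordinatewise to $[-u_0,u_0]$, where $u_0=6sk\sqrt f$. Integrating the tail bound gives
$$\mathbb E\|z(\mathbf Z)-\bar z(\mathbf Z)\|\le4ms\sqrt f\,e^{-5k/2}\le4ms/T. \tag{10}$$

Introduce an independent vector $Q\sim\lambda_{4mu_0}$. A *refresh* draws a new bank $\mathbf Z^\circ$ and applies the exchange move to $(Q,\mathbf Z^\circ,\mathbf Z)$, with $y=\bar z$ and scale $4mu_0$. It keeps the first and last entries of the result. A refresh preserves the joint law of $(Q,\mathbf Z)$ and the value of $Q+\bar z(\mathbf Z)$. Its acceptance ratio is at least $1/2$. Hence, if its uniform variable is at most $1/2$, the bank is replaced by $\mathbf Z^\circ$ regardless of the past.

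**Step 2: An intermediate process.** In odd blocks, set $\tilde\xi_t=\xi_t$. For each even block $B_j$ in order, first perform a refresh with a uniform variable $V_j$. Then apply (2)–(3) to the decisions of $\mathcal A$ in $B_j$, with earlier blocks fixed to their surrogates and $B_{j+1}$ fixed to its real customers. Set $x_t'=g_t(\xi_t)$ for $t\in B_j$, and update the bank. Finally, let $\tilde x$ be the decisions of $\mathcal A$ on $\tilde\xi$, and set $x_t'=\tilde x_t$ in odd blocks.

By Lemma B.1(a) and induction, the following are independent with their nominal laws before each even block: $Q$, the bank, the surrogates of all earlier blocks, and the real customers of this and later blocks. Hence $(\tilde\xi,\tilde x)$ is distributed as a run of $\mathcal A$. The pairs $(\xi_t,x_t')$ have the required laws, by Lemma B.1(b) in even blocks and by construction in odd blocks.

Now telescope the quantity $Q+z(\mathbf Z)$. By (10), each refresh changes it by at most $8ms/T$ in expected norm. Lemma B.1(c) therefore gives
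$$\mathbb E\Big\|\sum_ta_tx_t'-\sum_t\tilde a_t\tilde x_t\Big\|\le2\mathbb E\|Q\|+2\mathbb E\|z(\mathbf Z)\|+8ms+2\sqrt m\,\bar a\le Cm^{5/2}\bar a\sqrt f\log T. \tag{11}$$

**Step 3: The intermediate process is a mixture of batch policies.** Let $\mathcal C$ be the set of even $j$ with $V_j\le1/2$. This set is independent of the customers. Condition on $\mathcal C$ and fix $j\in\mathcal C$.

Let $\mathcal H$ consist of the real customers before $B_j$ and all auxiliary variables drawn before the refresh at $B_j$. The decisions $x'$ before $B_j$ are functions of $\mathcal H$ and the surrogates $\tilde\xi_{B_j}$.

The bank used in $B_j$ is newly drawn, so it is independent of $\mathcal H$ and of all real customers. By Lemma B.1(a), $\tilde\xi_{B_j}$ has law $\bigotimes_{t\in B_j}\mathcal P_t$ given $\mathcal H$ and the real customers after $B_j$. These surrogates are computed without the real customers in $B_j$, so the same law holds if we condition on those customers too. It follows that $(\mathcal H,\tilde\xi_{B_j})$ is independent of the real customers from $B_j$ onward.

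Thus, given $\mathcal C$ and the entire input, the conditional law of the decisions before $B_j$ depends only on the customers before $B_j$. Start a new batch at each $B_j$ with $j\in\mathcal C$. Sample the decisions of each batch from their conditional law given the earlier decisions and the input. By what we just showed, this law depends only on the input up to the end of that batch. We obtain a batch policy that reproduces the conditional law of $(\xi,x')$ given $\mathcal C$.

**Step 4: Removing the batches.** The longest batch has length at most $2f(R+1)$, where $R$ is the longest run of consecutive even indices outside $\mathcal C$. Since $\mathbb P(R\ge u)\le T2^{-u}$ for integers $u\ge1$, we have $\mathbb ER\le\log_2T+2$.

Draw $\mathcal C$ at time zero and apply Theorem 3.1 to the corresponding batch policy. By Jensen's inequality, the resulting policy imitates $x'$ within $Cm^{3/2}\bar a\sqrt{f\log T+L}$. Combining this with (11), by the triangle inequality for $W_1$, proves the theorem. ∎

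## D Auxiliary Results

**Lemma D.1.** *There is a positive, even probability density $\varphi$ on $\mathbb R$ with finite variance that extends to an entire function and satisfies $|\varphi^{(j)}|\le\varphi$ on $\mathbb R$ for all $j\ge0$.*

**Lemma D.2.** *If $Y$ is a sum of $n$ independent Bernoulli variables with means in $[1/4,3/4]$, then $\mathbb E|Y-u|\ge\sqrt n/16$ for every $u\in\mathbb R$.*

The last lemma is the standard first-order guarantee (Li et al., 2020), with $D_t$ and $D^*$ as in Section C.3. We include its short proof.

**Lemma D.3.** *For i.i.d. customers, let $p_1=0$, $x_t=\mathbb I(r_t\ge a_t^\top p_t)$ and $p_{t+1}=(p_t-\alpha(d-a_tx_t))^+$, where $\alpha=N^{-1/2}$. Put $G=\sqrt m(\bar a+\bar d)$ and $R_0=(\bar r+G^2/2)/\underline d$. Then*
$$\mathbb E\sum_{t\le N}r_tx_t\ge ND^*-\frac{G^2}2\sqrt N,\qquad\Big\|\Big(\sum_{t\le N}a_tx_t-Nd\Big)^+\Big\|\le(R_0+G)\sqrt N.$$

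**Proof of Lemma D.1.** The function $h(\zeta)=(\zeta-\sin\zeta)/\zeta^3$ is entire and even, and it is positive on $\mathbb R$. For real $z$ and complex $\zeta$,
$$h(z)\ge\frac1{C(1+z^2)},\qquad|h(\zeta)|\le\frac{Ce^{|\operatorname{Im}\zeta|}}{1+|\zeta|^2}.$$
We have $1+z^2\le2(1+|z+w|^2)(1+|w|^2)$ for all $w\in\mathbb C$. Hence there is $C_1\ge1$ such that $|h(z+w)|\le C_1e^{3|w|}h(z)$.

For $j\ge1$, Cauchy's estimate on the circle of radius $j$ about $z$ gives
$$|(h^2)^{(j)}(z)|\le j!\,j^{-j}\,C_1^2e^{6j}\,h^2(z)\le B^jh^2(z),\qquad B=C_1^2e^6.$$
Take $\varphi(z)\propto h^2(z/B)$. Its tails are $\mathcal O(z^{-4})$, so its variance is finite. ∎

**Proof of Lemma D.2.** Let $V=Y-Y'$, where $Y'$ is an independent copy of $Y$. Then $\mathbb EV^2\ge3n/8$ and $\mathbb EV^4\le3n^2$. Hölder's inequality gives
$$\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}\ge\sqrt n/8.$$
Finally, $\mathbb E|V|\le2\,\mathbb E|Y-u|$. ∎

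**Proof of Lemma D.3.** Write $h_t=d-a_tx_t$, so that $\|h_t\|\le G$ and
$$\|p_{t+1}\|^2\le\|p_t\|^2-2\alpha\langle p_t,h_t\rangle+\alpha^2G^2.$$
Summing over $t$ gives $\sum_t\langle p_t,h_t\rangle\le\alpha NG^2/2$. The first claim follows because $r_tx_t=D_t(p_t)-\langle p_t,h_t\rangle$ and $\mathbb ED_t(p_t)\ge D^*$.

Next, $\langle p_t,h_t\rangle\ge\underline d\|p_t\|-\bar r$, so the norm of the price does not increase when $\|p_t\|\ge R_0$. Hence $\|p_t\|\le R_0+G$ for all $t$. The second claim follows from the coordinatewise inequality $p_{N+1}\ge\alpha\sum_{t\le N}(a_tx_t-d)$. ∎
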